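# Extremal linear quantile regression without bounded leverage

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regression quantiles at intermediate levels ($\tau\to0$, $n\tau\to\infty$) are known to be asymptotically normal when the covariates are bounded and the conditional scale stays away from zero. We determine what happens otherwise. Under a von Mises condition and second-moment conditions, the usual Gaussian limit is deformed by a convex penalty generated by non-extreme observations, and we give a necessary and sufficient condition for the deformation to vanish. In location-scale models with Weibull-type errors, the usual limit holds at all intermediate levels if and only if the covariate-to-scale ratio has an exponential moment. With Pareto-type errors, it holds at all such levels if and only if this ratio is bounded. We find the critical levels and the non-Gaussian limits for a vanishing scale and for regularly varying covariates. Two properties survive for every fixed design, in location-scale models with bounded relative scales and integrable errors with a light lower tail. They are a risk bound of order $d/(n\tau)$ and, for fixed dimension $d$, normality at the design centroid. For Weibull-type tails, these give normal limits for estimators of the tail-coefficient and of extreme conditional quantiles.

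**Key words and phrases:** Asymptotic normality, Extreme conditional quantiles, Leverage, Linear quantile regression, Phase transition, Weibull-type distributions.

## 1. Introduction

Extreme conditional quantiles are usually estimated by fitting a linear quantile regression (QR) at intermediate levels and then extrapolating. Inference rests on the asymptotic normality of the first step. Chernozhukov (2005) proved this normality for equivalent conditional tails. Chernozhukov and Fernández-Val (2011) and Wang, Li and He (2012) developed inference and extrapolation on that basis. He, Wang and Tong (2020), henceforth HWT, extended the theory to heteroscedastic Weibull-type tails. Engelke, Gnecco and Sabourin (2026) give a recent survey.

These limit theorems require compactly supported covariates and a scale bounded away from zero. Chernozhukov (2005) cautions that the theory may change without compactness. The restriction excludes Gaussian covariates, incomes and asset returns. It also excludes the simulation design of HWT, whose scale vanishes on an edge of the unit cube. HWT further report, from experience, that their tail-coefficient estimators are more stable at the covariate mean. We show that these two features of their paper are related, and that the restriction is not merely technical.

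The mechanism is simple. Where the covariate is large relative to the scale, a small change in the coefficients moves the fitted plane from the tail into the center of the conditional distribution. Central observations outnumber exceedances by a factor of $1/\tau$, so even very rare covariate values can obstruct the fit. We obtain three groups of results.

1. Under the conditions of Section 2, the estimator is asymptotically a proximal image of the usual Gaussian vector. This gives an exact criterion for the usual limit (Theorems 1 and 2).
2. When the criterion fails, new limits appear in location-scale models. They include projections of a Gaussian vector onto a cone or a Poisson polytope, and a random vertex of such a polytope (Theorems 3 and 4). In the HWT simulation design, the usual limit holds if and only if $n\tau\gg n^{2/3}(\ln n)^{-4/3}$, whereas HWT take $n\tau$ of order $\ln\ln n$.
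3. The fitted value at the centroid keeps its usual limit. In location-scale models with bounded relative scales and suitable errors, this holds for every fixed design, together with a finite-sample risk bound (Theorem 5). The HWT procedure therefore remains asymptotically normal when the tail-coefficient is estimated at the centroid (Theorem 6).

Among earlier work, Gutenbrunner et al. (1993) let the level tend to zero slowly under growth conditions on the design, and Knight (2001) treats the most extreme regression quantile. Davis, Knight and Liu (1992) obtain point process limits for median autoregression with infinite variance, while our non-Gaussian limits occur with finite variance. Leroux, Dombry and Sabourin (2026) study heavy-tailed inputs at a fixed level. Projected Gaussian limits are familiar from constrained estimation (Geyer, 1994), but no constraint is imposed here. Jurečková and Picek (2014) study the fit at the centroid for fixed levels and regular designs. Our proofs use the identity of Knight (1998) and the convexity method of Pollard (1991). They also use the idea that interpolated observations count the degrees of freedom of a quantile fit (Li, Liu and Zhu, 2007).

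Section 2 states the assumptions and Section 3 the results. Section 4 discusses examples and practical consequences. The proofs follow in the Supplementary Material.

## 2. Model and assumptions

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. The covariate $X=(1,X_{-1}')'\in\mathbb R^d$ has support $\mathcal X$ and mean $\mu$. The conditional survival function $\bar F_Y(\cdot|x)$ is continuous, so $U=\bar F_Y(Y|X)$ is uniform and independent of $X$. The right-tailed conditional quantiles satisfy
$$q_Y(\tau|x)=x'\beta(\tau),\qquad 0<\tau\le\tau_U. \tag{2.1}$$
The estimator $\hat\beta(\tau)$ is any measurable minimizer of $\sum_i\rho_\tau(Y_i-X_i'b)$, where $\rho_\tau(r)=r\{I(r>0)-\tau\}$. We write $|\cdot|$ for the Euclidean norm and $t_\pm=\max(\pm t,0)$.

**(A1)** The function $\beta(\cdot)$ is continuously differentiable. There are a vector $\xi$, a constant $c>0$ and a positive continuous function $a$, regularly varying at zero with index $-\gamma\in\mathbb R$, such that $-\tau\dot\beta(\tau)/a(\tau)\to\xi$ as $\tau\to0$. Almost surely, $W:=X'\xi>0$ and $-\tau X'\dot\beta(\tau)\ge c\,a(\tau)W$ for all $\tau\le\tau_U$.

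**(A2)** The matrices $Q=E(XX')$ and $D=E(XX'/W)$ are finite and positive definite.

We call $\Lambda=|X|/W$ the *leverage*. Our main example is the location-scale model
$$Y=X'\beta_0+(X'\xi)u,\qquad X'\xi>0, \tag{2.2}$$
where $u$ is independent of $X$ and has a continuous distribution. Its right-tailed quantile function $q_u$ is assumed continuously differentiable near zero, and we take $a(\tau)=-\tau\dot q_u(\tau)>0$. The *location model* is the case $W\equiv1$. We consider two kinds of tails.

**(W)** Weibull-type: $t\mapsto a(e^{-t})$ is regularly varying at infinity with index $\theta-1$, for some $\theta>0$. Then $\gamma=0$.

**(P)** Pareto-type: $a$ is regularly varying at zero with index $-\gamma<0$.

In either case (2.2) satisfies (A1). By Karamata's theorem, $\ell:=q_u(\tau)/a(\tau)$ satisfies $\ell\sim\theta^{-1}\ln(1/\tau)$ under (W), and $\ell\to1/\gamma$ under (P).

**Remark 1.** With continuous derivatives, conditions (C1)–(C5) of HWT imply (A1), (A2) and (W), with $x'\xi=K(x)^{-\theta}$ in their notation. They also force $\Lambda$ to be bounded. Condition (A2) asks only that the matrices in the usual limit exist.

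A sequence $\tau=\tau_n$ is *intermediate* if $\tau\to0$ and $k:=n\tau\to\infty$. Put
$$V_n(\tau)=\frac{\sqrt{n\tau}\,\{\hat\beta(\tau)-\beta(\tau)\}}{a(\tau)},\qquad Z_n(\tau)=\frac1{\sqrt{n\tau}}\sum_{i=1}^nX_i\{I(U_i<\tau)-\tau\}.$$
We omit the argument when it is $\tau_n$. Let $Z\sim N(0,Q)$ be independent of the data. The *classical limit* is the statement $V_n\xrightarrow{d}D^{-1}Z$.

## 3. Asymptotic results

### 3.1 A representation of intermediate regression quantiles

Let $R_i=\{Y_i-X_i'\beta(\tau)\}/a(\tau)$. Call observation $i$ a *bulk* observation if $U_i\ge2\tau$, and define the random convex function
$$\Pi_n(v)=\sum_{i=1}^nI(U_i\ge2\tau)\,\big(R_i-X_i'v/\sqrt k\big)_+ .$$
Let $\|v\|^2=v'Dv$. For a lower semicontinuous convex $\Pi:\mathbb R^d\to[0,\infty]$ with $\Pi(0)=0$, put
$$\operatorname{prox}_\Pi(z)=\arg\min_v\big\{\tfrac12\|v-z\|^2+\Pi(v)\big\}.$$
This map is 1-Lipschitz for $\|\cdot\|$. With the convention $\infty\cdot0=0$, the map $\operatorname{prox}_{\infty\cdot\Pi}$ is the projection onto $\{\Pi=0\}$. Comparing $p=\operatorname{prox}_\Pi(z)$ with $v=0$ and using strong convexity gives
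$$\|z\|^2\ge\|p\|^2+\|z-p\|^2+2\Pi(p). \tag{3.1}$$

**Theorem 1.** *Assume (A1) and (A2), and let $\tau_n$ be intermediate. Then:*

*(i) $V_n=\operatorname{prox}_{\Pi_n}(D^{-1}Z_n)+o_p(1)=O_p(1)$.*

*(ii) $E\varphi(V_n)-E\varphi\{\operatorname{prox}_{\Pi_n}(D^{-1}Z)\}\to0$ for every bounded Lipschitz $\varphi$.*

*(iii) At the centroid $\bar X=n^{-1}\sum_iX_i$, we have $\bar X'V_n=\xi'Z_n+o_p(1)\xrightarrow{d}N(0,EW^2)$.*

### 3.2 When the classical limit holds

**Theorem 2.** *Assume (A1) and (A2).*

*(i) The classical limit holds along an intermediate sequence if and only if*
$$nE\big[\min\{1,(R_1+M|X_1|/\sqrt k)_+\};\,U_1\ge2\tau\big]\to0\quad\text{for all }M>0. \tag{3.2}$$

*(ii) In model (2.2) with (W) or (P), condition (3.2) implies*
$$nE\big[\min(1,|X|/\sqrt k);\,\Lambda>\epsilon\sqrt k\,\ell\big]\to0\quad\text{for all }\epsilon>0. \tag{3.3}$$
*Under (P), the two conditions are equivalent.*

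*(iii) In model (2.2) with (W), the classical limit holds along every intermediate sequence if and only if $Ee^{c\Lambda}<\infty$ for some $c>0$. With (P), it holds along every intermediate sequence if and only if $\Lambda$ is bounded.*

For example, take Gaussian covariates in the location model. With Weibull-type errors the classical limit always holds. With Pareto-type errors it holds exactly when $k/\ln n\to\infty$.

### 3.3 Non-Gaussian limits

Leverage can be large because the scale is small or because the covariate is large. We treat these cases in turn.

**Theorem 3.** *Consider (2.2) with (W) or (P), compact $\mathcal X$ and positive definite $Q$. Suppose that $P(W\le t)\sim c_Wt^\nu$ as $t\downarrow0$, with $c_W>0$ and $\nu>1$. Suppose also that the law of $X$ given $W\le t$ converges weakly to a law $\sigma$ with support $\mathcal X_0=\{x\in\mathcal X:x'\xi=0\}$. Let $\tau_n$ be intermediate, with*
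$$\lambda_n:=c_W\,n\,k^{-(1+\nu)/2}\ell^{-\nu}\to\lambda\in[0,\infty].$$
*Then $V_n=\operatorname{prox}_{\lambda\Phi}(D^{-1}Z_n)+o_p(1)$, where*
$$\Phi(v)=\frac1{1+\nu}\int(x'v)_-^{1+\nu}\,\sigma(dx).$$
*For $\lambda=\infty$, the limit is the projection of $D^{-1}Z$ onto the cone $\mathcal C=\{v:x'v\ge0\text{ for all }x\in\mathcal X_0\}$.*

Next, let $X_{-1}$ be regularly varying with index $\alpha>2$. That is, $nP(X_{-1}/b_n\in\cdot)\to m$ vaguely away from the origin, for a nonzero measure $m$ that is homogeneous of order $-\alpha$. Let $\{\zeta_j\}$ be a Poisson process with intensity $m$, independent of $Z$, and put
$$S(w)=\sum_j(1+\zeta_j'w)_-,\qquad \mathcal K=\{w:S(w)=0\}.$$

**Theorem 4.** *Consider the location model with (W) or (P), such a covariate, and positive definite $Q$. Let $\tau_n$ be intermediate, with $\lambda_n:=b_n/(\sqrt k\,\ell)\to\lambda\in[0,\infty]$.*

*(i) If $\lambda<\infty$, then $V_n\xrightarrow{d}\operatorname{prox}_\Pi(Q^{-1}Z)$, where $\Pi(v)=\ell_\infty S(\lambda v_{-1})$. Here $\ell_\infty=\infty$ under (W), and $\ell_\infty=1/\gamma$ under (P).*

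*(ii) If $\lambda=\infty$ and $m\{z:z'w<0\}>0$ for all $w\neq0$, then $\mathcal K$ is almost surely a bounded polytope, and*
$$\frac{b_n}{q_u(\tau)}\{\hat\beta_{-1}(\tau)-\beta_{-1}(\tau)\}\xrightarrow{d}\arg\max_{w\in\mathcal K}G'w,$$
*where $G\sim N(0,\operatorname{Cov}X_{-1})$ is independent of $\mathcal K$.*

The critical number of exceedances is thus $b_n^2/\ell^2=n^{2/\alpha+o(1)}$. Below it, the rate in (ii) is set by the largest covariates, and the factor $\sqrt k$ disappears.

### 3.4 Results that hold for every design

We now drop the sampling and moment assumptions on the covariates. Let $x_1,\dots,x_n$ be any fixed vectors spanning $\mathbb R^d$, with mean $\bar x$, and let
$$Y_i=x_i'\beta_0+W_iu_i,\qquad W_i=x_i'\xi\in(0,A],\qquad n^{-1}\sum_iW_i=1, \tag{3.4}$$
where the $u_i$ are independent copies of $u$. The last equality is a normalization. In the location model $A=1$, and the design is unrestricted. We need one condition on the lower tail.

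**(L)** The error $u$ has a density $f$, and for each $y$ there is a constant $C_y$ such that $P(u\le t)\le C_yf(t)$ for all $t\le y$.

The Gaussian, gamma, Weibull and logistic laws satisfy (L) and (W). Let $h(t)=\min(t^2,|t|)$.

**Theorem 5.** *Consider (3.4) with (L), and with either (W), or (P) and $\gamma<1$. Let $\hat\beta(\tau)$ be the lexicographically smallest minimizer.*

*(i) There are $C$ and $\tau_0>0$, depending only on the law of $u$, such that for all $n$, $d$, all designs and all $\tau\le\tau_0$,*
$$E\,\frac1n\sum_{i=1}^nh\Big(\frac{x_i'\{\hat\beta(\tau)-\beta(\tau)\}}{a(\tau)}\Big)\le CA^2\frac d{n\tau}.$$

*(ii) Fix $d$ and $A$. For every sequence of designs and every intermediate sequence,*
$$\bar x'V_n=\xi'Z_n+o_p(1),\qquad \frac{\bar x'V_n}{(n^{-1}\sum_iW_i^2)^{1/2}}\xrightarrow{d}N(0,1).$$

Part (i) is a tail counterpart of the least-squares prediction risk $d/n$. It has no logarithmic factor and no leverage condition.

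### 3.5 The Weibull tail-coefficient and extreme conditional quantiles

Fix $1=s_1>\dots>s_J>0$ and constants $c_j$ with $\sum_jc_j=0$ and $\sum_jc_j\ln(1/s_j)=1$. The Pickands-type and Hill-type estimators of HWT both have the form
$$\hat\theta(x)=\ln(1/\tau)\sum_{j=1}^Jc_j\ln\{x'\hat\beta(s_j\tau)\}.$$
Let $\theta_n(x)$ be the same expression with $\beta$ in place of $\hat\beta$. Take a level $\psi_n$ with $\kappa_n=\ln\psi_n/\ln\tau_n\to\kappa\in(1,\infty)$, and put
$$\hat q(\psi_n|x)=x'\hat\beta(\tau)\,\kappa_n^{\hat\theta(\bar X)},\qquad B_n=\ln\frac{x'\beta(\tau)\,\kappa_n^{\theta_n(\bar X)}}{x'\beta(\psi_n)},$$
$$\sigma_n^2=\theta^2\,\frac{n\sum_iW_i^2}{(\sum_iW_i)^2}\sum_{j,l}\frac{c_jc_l}{\max(s_j,s_l)}.$$

**Theorem 6.** *Assume (W), let $\tau_n$ be intermediate, and suppose one of the following holds.*

*(a) Conditions (A1) and (A2) hold, and $x$ is fixed with $x'\xi>0$.*

*(b) The conditions of Theorem 5(ii) hold, with $\bar X=\bar x$, and $\bar x'\beta_0$ and $x'\beta_0$ are bounded. For some $\delta>0$, we have $x'\xi\ge\delta$ and $\#\{i:x_i'b\ge x'b\}\ge\delta n$ for all $b$.*

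*Then*
$$\frac{\sqrt k}{\sigma_n}\{\hat\theta(\bar X)-\theta_n(\bar X)\}\xrightarrow{d}N(0,1),\qquad \frac{\sqrt k}{\sigma_n\ln\kappa_n}\Big\{\ln\frac{\hat q(\psi_n|x)}{x'\beta(\psi_n)}-B_n\Big\}\xrightarrow{d}N(0,1).$$

The quantities $\theta_n(\bar X)-\theta$ and $B_n$ are the usual approximation errors of Weibull extrapolation. They do not involve the responses, and can be dropped whenever they are $o_p(k^{-1/2})$.

## 4. Miscellaneous issues

### 4.1 The simulation design of HWT

In this design $X=(1,X_2,X_3,X_4)'$ has independent uniform covariates, $W=(X_2+X_3)/2$, and the errors satisfy (W). The function $K$ of HWT is unbounded here, so their theorems do not apply and are not contradicted.

For small $t$ we have $P(W\le t)=2t^2$, and $\sigma$ is the law of $(1,0,0,X_4)'$. Theorem 3 applies with
$$\lambda_n\sim\frac{2\theta^2n}{k^{3/2}\ln^2(1/\tau)},\qquad \mathcal C=\{v:v_1\ge0,\ v_1+v_4\ge0\}.$$
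By Theorem 3 and (3.3), the classical limit holds if and only if $\lambda_n\to0$, that is, $k\gg n^{2/3}(\ln n)^{-4/3}$.

The HWT theorems on $\hat\theta$ require $k=o(\ln^2n)$, which gives $\lambda=\infty$. The limiting intercept error is then nonnegative and not identically zero. Hence the limit of $V_n$ has a mean $m_0\ne0$, while $\mu'm_0=0$ by Theorem 1(iii). By (S.3) below, for $x'\xi>0$ the limit law of $\sqrt k\{\hat\theta(x)-\theta_n(x)\}$ has mean
$$\frac{\theta\,x'm_0}{x'\xi}\sum_jc_j(s_j^{-1/2}-1).$$
For the Hill-type estimator $c_j>0$ when $j\ge2$, so the sum is positive. That estimator therefore has a first-order bias at every $x$ outside one hyperplane through the covariate mean. This gives a precise reason to estimate $\theta$ at the centroid.

### 4.2 Coverage of Wald intervals

Finiteness of all moments does not protect the classical limit. Take the location model with (W) or (P), and independent standard lognormal covariates with standard deviation $\varsigma$. Let $\ln k=o(\sqrt{\ln n})$.

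If $v_j>0$ for all $j\ge2$, then $X'v\ge v_1$, so $\Pi_n(v)=0$ for large $n$ by Lemma 1(a). Now suppose $v_j<0$ for some $j\ge2$, and fix $M$. With probability $n^{-o(1)}$, a given observation is bulk and has $u\ge-q_u(\tau)$, $j$th covariate above $M\sqrt k\,\ell$, and all other covariates at most one. So the sample contains such an observation with probability tending to one, and then $\Pi_n(v)\ge(M|v_j|-2)\ell-o(1)$. Since $M$ is arbitrary, $\Pi_n(v)\to\infty$ in probability.

By Theorem 1 and Lemma 2, $V_n$ converges to the projection of $Q^{-1}Z$ onto $\{v:v_j\ge0,\ j\ge2\}$. Here $\|v\|^2=(\mu'v)^2+\varsigma^2\sum_{j\ge2}v_j^2$. At $x=\mu+\varsigma(0,1,\dots,1)'$ we therefore obtain
$$x'V_n\xrightarrow{d}N_1+\sum_{j=2}^d(N_j)_+,$$
with independent standard normal $N_j$, in place of $N(0,d)$. The mean is $(d-1)/\sqrt{2\pi}$ and the variance is at most $d$. Hence the limiting coverage of the classical interval is arbitrarily small when $d$ is large.

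### 4.3 Inference away from the centroid

Theorem 5 also provides a remedy. Suppose that $x=n^{-1}\sum_i\pi_ix_i$, where the weights $\pi_i>0$ are bounded and depend only on the design, and that $x'\xi$ is bounded away from zero. The $\pi$-weighted regression quantile is the ordinary one for the data $(\pi_ix_i,\pi_iY_i)/x'\xi$. These data follow (3.4) and have centroid $x/x'\xi$. Under the conditions of Theorem 5(ii), the weighted fit at $x$ is thus asymptotically normal, whatever the leverages.

### 4.4 Scope

All results assume independent observations. The limit theorems concern fixed $d$ and intermediate levels. We do not treat bounded $n\tau$, except in Theorem 5(i), and we report no numerical study.

## Supplementary Material

Karamata's theorem, Potter's bounds and the uniform convergence theorem are used as stated in Bingham, Goldie and Teugels (1987, Chapter 1). The constants $c$ and $C$ may change from line to line.

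### S1. Lemmas

**Lemma 1.** *Under (A1), there are $c_0,C>0$ such that the following hold for small $\tau$ and almost every $x$.*

*(a) Every bulk observation has $R_i\le-c_0W_i$.*

*(b) The function $H(t|x)=E[\{I(R_1>0)-I(R_1>t)\}I(U_1<2\tau)\,|\,X_1=x]$ satisfies $|H(t|x)|\le C\tau|t|/x'\xi$ for all $t$. Moreover, $H(t|x)\sim\tau t/x'\xi$ as $(\tau,t)\to(0,0)$.*

*Proof.* Integrate $\dot\beta$ and apply the uniform convergence theorem. This shows that
$$\frac{x'\{\beta(s\tau)-\beta(\tau)\}}{a(\tau)(1-s)}$$
is at least $c_0x'\xi$ for $s\in[1/2,2]\setminus\{1\}$, and tends to $x'\xi$ as $(\tau,s)\to(0,1)$. Given $X_1=x$, the variable $R_1$ is a nonincreasing function of $U_1$, equal to $x'\{\beta(U_1)-\beta(\tau)\}/a(\tau)$ when $U_1\le\tau_U$. This gives (a), the limit in (b), and the bound in (b) for $|t|<c_0x'\xi/2$. For larger $|t|$, use $|H|\le\tau$. ∎

The next lemma is a standard convexity argument, also used by Chernozhukov (2005).

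**Lemma 2.** *Let $f_n$ be finite random convex functions with minimizers $v_n$. Let $f$ be a random lower semicontinuous convex function with values in $(-\infty,\infty]$. Suppose that, almost surely, $f$ is finite on some nonempty open set and has a nonempty bounded set of minimizers. If the finite-dimensional laws of $f_n$ converge to those of $f$ on a countable dense set, then $v_n=O_p(1)$. If the minimizer of $f$ is almost surely unique, then $v_n$ converges to it in distribution.*

*In particular, suppose that $\Pi_n(v)\to\Pi(v)$ in probability on a dense set, where $\Pi$ is a nonrandom penalty as in Section 3.1 that is finite on a nonempty open set. Then $\operatorname{prox}_{\Pi_n}\to\operatorname{prox}_\Pi$ locally uniformly in probability.*

*Proof.* A finite convex function is determined by its values on a dense set. By Skorokhod's theorem we may therefore assume almost sure pointwise convergence on that set. Then $f_n$ epi-converges to $f$, and the sets $\arg\min f_n$ are eventually uniformly bounded, with all cluster points in $\arg\min f$ (Rockafellar and Wets, 1998, 7.17, 7.32 and 7.33). For the last claim, apply this at each fixed $z$ and use the Lipschitz property of the proximal maps. ∎

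In model (2.2), write $q=q_u(\tau)$ and $\Delta=(q-u)/a(\tau)=\ell(1-u/q)$. Then $R_i=-W_i\Delta_i$, and $\Delta_i\ge c_0$ for bulk observations.

**Lemma 3.** *Under (W) or (P), $\ell^rP(u>q/2)\to0$ for every $r>0$. Under (W), for small $\tau$, we have $\Delta\ge c\ln(U/\tau)$ whenever $U\ge\tau$.*

*Proof.* Under (P), $\ell$ is bounded and $q\to\infty$. Under (W), $q_u(\tau^\epsilon)/q\to\epsilon^\theta$. So for small $\epsilon$ we eventually have $P(u>q/2)\le\tau^\epsilon$, which proves the first claim. For the second, put $t=\ln(1/\tau)$ and $y=\ln(U/\tau)\le t$. Monotonicity of $q_u$ gives
$$\Delta\ge\int_{t-y/2}^t\frac{a(e^{-s})}{a(e^{-t})}\,ds,$$
and the integrand is bounded away from zero on $[t/2,t]$. ∎

**Lemma 4.** *Let $u$ be as in Theorem 5. Let $e=(u-q)/a(\tau)$ have density $g$, and put $\phi(t)=|t|\,|P(e>t)-\tau|$. Then $g(t)/\tau\to1$ as $(\tau,t)\to(0,0)$. Moreover, for small $\tau$:*

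*(a) $\phi(t)\ge c\tau h(t)$ for all $t$.*

*(b) For every nonempty closed interval $\mathcal J$, with $t^\circ$ its point nearest to zero,*
$$\mathcal I(\mathcal J):=\int_{\mathcal J\cap(-\infty,0)}\tau P(e\le t)\,dt+\int_{\mathcal J\cap(0,\infty)}P(e>t)\,dt\le CP(e\in\mathcal J)+\tfrac12\phi(t^\circ).$$

*Proof.* Fix a small $s_0>0$. For $r\tau\le s_0$, let
$$t(r)=\int_r^1\frac{a(s\tau)}{a(\tau)}\frac{ds}s .$$
Then $P\{e>t(r)\}=r\tau$ and $g\{t(r)\}=r\tau a(\tau)/a(r\tau)$. Locally uniformly in $r>0$, we have $t(r)\to\int_r^1s^{-\gamma-1}ds$ and $g\{t(r)\}/\tau\to r^{1+\gamma}$. This proves the first claim. Since $\gamma\ge0$, it also gives an $\eta>0$ such that, for each $B$, eventually $g\ge c_B\tau$ on $[-\eta,B+1]$. Part (a) follows.

For the first integral in (b), it suffices to show that $\tau P(e\le t)\le Cg(t)$ for almost all $t<0$. When $t=t(r)$ with $1\le r\le s_0/\tau$, Potter's bounds give $g(t)\ge c\tau$. For smaller $t$, condition (L) gives $P(e\le t)\le Cg(t)/a(\tau)$, and $\tau/a(\tau)\to0$.

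For the second integral, Potter's bounds give $t(r)\le Cr^{-\gamma'}$ for $r\le1$, with $\gamma<\gamma'<1$. Hence $\int_0^\infty P(e>t)\,dt\le C_1\tau$. Take $B=4C_1$, so that $P(e>B)\le\tau/4$. If $\mathcal J\subset[B,\infty)$, then $\phi(t^\circ)\ge3C_1\tau$, and (b) holds.

Otherwise, let $L$ be the length of $\mathcal J\cap[0,B+1]$, so that $P(e\in\mathcal J)\ge c_B\tau L$. If $\mathcal J\subset(-\infty,B+1]$, the second integral is at most $\tau L$. If not, then $L\ge1$ and the integral is at most $C_1\tau L$. ∎

### S2. Proofs of the theorems

**Proof of Theorem 1.** (i) Knight's identity reads
$$\rho_\tau(r-t)-\rho_\tau(r)=-t\{I(r>0)-\tau\}+\int_0^t\{I(r>0)-I(r>s)\}\,ds.$$
For $r<0$ the integral equals $(r-t)_+$. Thus $V_n$ minimizes
$$L_n(v)=-Z_n'v+\Gamma_n(v)+\Pi_n(v),$$
where
$$\Gamma_n(v)=\sum_iI(U_i<2\tau)\int_0^{X_i'v/\sqrt k}\{I(R_i>0)-I(R_i>s)\}\,ds.$$
The Lindeberg sum for $Z_n$ is at most $E(|X|^2;|X|>\epsilon\sqrt k)$, so $Z_n\xrightarrow{d}Z$.

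Each summand of $\Gamma_n$ is convex and lies between $0$ and $|X_i'v|/\sqrt k$. By Lemma 1(b), $n$ times its conditional mean tends to $(X_i'v)^2/(2W_i)$ and is at most $C(X_i'v)^2/W_i$. Consider the terms with $|X_i|\le M$. The variance of their sum tends to zero, so by dominated convergence the sum tends in probability to $E\{(X'v)^2/(2W);|X|\le M\}$. The other terms have total mean at most $CE\{(X'v)^2/W;|X|>M\}$. Letting $M\to\infty$ gives $\Gamma_n(v)\to\|v\|^2/2$ in probability. By convexity, the convergence is locally uniform.

Put $z_n=D^{-1}Z_n$ and $p_n=\operatorname{prox}_{\Pi_n}(z_n)$. By (3.1), $p_n=O_p(1)$. Strong convexity gives $L_n(v)-L_n(p_n)\ge\epsilon^2/2+o_p(1)$, uniformly on the sphere $\|v-p_n\|=\epsilon$. Since $L_n$ is convex, all its minimizers lie inside this sphere with probability tending to one.

(ii) Let $\Pi_n^\circ$ retain only the terms of $\Pi_n$ with $\Lambda_i>k^{1/4}$. By Lemma 1(a), $\Pi_n^\circ=\Pi_n$ on $|v|\le c_0k^{1/4}$. By (3.1), their proximal maps agree on any bounded set for large $n$. Also,
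$$Z_n^\circ:=k^{-1/2}\Big\{\sum_iX_iI(U_i<\tau)-k\mu\Big\}=Z_n+O_p(\sqrt\tau).$$

The events $\{U<\tau\}$ and $\{U\ge2\tau,\Lambda>k^{1/4}\}$ are disjoint, and their union has probability $p\to0$. The binomial$(n,p)$ and Poisson$(np)$ laws are within $p$ in total variation (Barbour and Hall, 1984). Given their number, the observations in the union are independent and identically distributed. Hence the point processes of observations in the two events are, jointly, within $p$ of two independent Poisson processes.

It follows that the joint law of $(Z_n^\circ,\Pi_n^\circ)$ is within $o(1)$ of the product of its marginals. The functions $z\mapsto E\varphi\{\operatorname{prox}_{\Pi_n^\circ}(D^{-1}z)\}$ are uniformly bounded and uniformly Lipschitz. We may therefore replace $Z_n^\circ$ by $Z$.

(iii) The optimality condition for $p_n$ is
$$D(z_n-p_n)=-k^{-1/2}\sum_i\alpha_iX_i,\qquad \alpha_i\in[0,1].$$
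Here $\alpha_i>0$ only for bulk observations with $-X_i'p_n/\sqrt k\ge-R_i\ge c_0W_i$. Therefore
$$|\xi'D(z_n-p_n)|=\frac1{\sqrt k}\sum_i\alpha_iW_i\le\frac{p_n'D(z_n-p_n)}{c_0\sqrt k}=O_p(k^{-1/2}).$$
Since $D\xi=\mu$, this gives $\mu'p_n=\xi'Z_n+o_p(1)$. Finally, $\bar X\to\mu$ in probability and $\xi'Q\xi=EW^2$. ∎

**Proof of Theorem 2.** (i) Let
$$\Sigma_n(M)=\sum_iI(U_i\ge2\tau)(R_i+M|X_i|/\sqrt k)_+ .$$
This is a sum of independent, identically distributed, nonnegative terms. Computing $Ee^{-\Sigma_n(M)}$ shows that (3.2) is equivalent to $\Sigma_n(M)=o_p(1)$ for all $M$. With $\mathbf e_j$ the coordinate vectors,
$$\sup_{|v|\le M}\Pi_n(v)\le\Sigma_n(M)\le\sum_{j,\pm}\Pi_n(\pm M\sqrt d\,\mathbf e_j).$$
So (3.2) is equivalent to $\Pi_n\to0$ locally uniformly in probability. In that case $\|p_n-z_n\|^2\le2\Pi_n(z_n)=o_p(1)$, and the classical limit follows.

Conversely, assume the classical limit. Put $z=D^{-1}Z$ and $\tilde p_n=\operatorname{prox}_{\Pi_n}(z)$. By Theorem 1(ii), $\tilde p_n\xrightarrow{d}z$. The variable $e^{-\|\tilde p_n\|^2}-e^{-\|z\|^2}$ is nonnegative by (3.1), and its mean tends to zero. Hence $\|z\|^2-\|\tilde p_n\|^2=o_p(1)$. By (3.1) again,
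$$\tilde p_n-z=o_p(1),\qquad \Pi_n(\tilde p_n)=o_p(1).$$

Fix $v$. The event $|z-v|<1/2$ has positive probability and is independent of $\Pi_n$. Conditioning on it gives $\min_{|y-v|\le1}\Pi_n(y)=o_p(1)$. Apply this at the $2d$ points $\pm(M+1)\sqrt d\,\mathbf e_j$. The convex hull of the resulting minimizers contains the ball $|v|\le M$. By convexity, $\sup_{|v|\le M}\Pi_n(v)=o_p(1)$.

(ii) The event $\{U\ge2\tau,\ u\ge-q\}$ is independent of $X$, has probability tending to one, and implies $\Delta\le2\ell$. If also $\Lambda>\epsilon\sqrt k\,\ell$ and $M=1+2/\epsilon$, then $-W\Delta+M|X|/\sqrt k\ge|X|/\sqrt k$. So (3.2) implies (3.3).

The integrand in (3.2) is at most $\min(1,M|X_1|/\sqrt k)$, and vanishes unless $\Lambda_1>c_0\sqrt k/M$. Under (P), $\ell$ is bounded, so (3.3) implies (3.2).

(iii) If $\Lambda$ is bounded, the integrand in (3.2) vanishes for large $n$. Under (W) with an exponential moment, Lemma 3 and Markov's inequality bound the left side of (3.2) by
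$$nP(U\ge2\tau,\ M\Lambda>\sqrt k\,\Delta)\le Cn\int_{2\tau}^1(s/\tau)^{-c\sqrt k/M}ds\le Ck\,2^{-c\sqrt k/M}\to0 .$$

For necessity, note that $|X|\ge1$. So (3.3) implies
$$nk^{-1/2}P(\Lambda>\epsilon\sqrt k\,\ell)\to0\quad\text{for all }\epsilon>0. \tag{S.1}$$
Given increasing integers $n_j\ge j^3$, let $k=j^2$ for $n_j\le n<n_{j+1}$. This defines an intermediate sequence.

Under (P) with unbounded $\Lambda$, choose $n_j$ so large that $n_jP(\Lambda>2j/\gamma)\ge j$. Then (S.1) fails for $\epsilon=1$.

Under (W) with no exponential moment, for each $j$ there are arbitrarily large $t_j\ge j^3$ with $P(\Lambda>t_j)\ge e^{-t_j/j^2}$. Choose them so that $n_j=\lfloor e^{t_j/j}\rfloor$ increases. At $n=n_j$ with $j$ large, we have $\sqrt k\,\ell\le2t_j/\theta$. For $\epsilon=\theta/2$, the left side of (S.1) is then at least $(2j)^{-1}\exp(t_j/j-t_j/j^2)$, which tends to infinity. ∎

**Proof of Theorem 3.** Since $\nu>1$, condition (A2) holds. Fix $v$. As $t\downarrow0$, the measures $P\{(X,W/t)\in\cdot\}/(c_Wt^\nu)$ converge vaguely on $\mathcal X\times[0,\infty)$ to $\sigma(dx)\,\nu y^{\nu-1}dy$. Integrating $(-x'v-y)_+$ gives
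$$E(-tX'v-W)_+=c_Wt^{1+\nu}\{\Phi(v)+o(1)\}.$$
Condition on $u$ and take $t=1/(\sqrt k\,\Delta)$, which is uniformly small on the bulk. This gives
$$E\Pi_n(v)=\lambda_n\{\Phi(v)+o(1)\}\,E\{(\ell/\Delta)^\nu;\,U\ge2\tau\}.$$
The last expectation tends to one. On $\{u\le q/2\}$ this follows by bounded convergence. The complement contributes at most $(\ell/c_0)^\nu P(u>q/2)$, which tends to zero by Lemma 3.

Each term of $\Pi_n(v)$ is at most $C/\sqrt k$, so $\operatorname{Var}\Pi_n(v)\le Ck^{-1/2}E\Pi_n(v)$. Hence $\Pi_n(v)\to\lambda\Phi(v)$ in probability whenever $\lambda<\infty$ or $\Phi(v)>0$.

It remains to treat $\lambda=\infty$ and $v$ in the interior of $\mathcal C=\{\Phi=0\}$. This interior is nonempty, because it contains $\mathbf e_1$. For such $v$ we have $x'v>0$ on $\mathcal X_0$. By compactness, $x'v\ge0$ on $\{x\in\mathcal X:x'\xi\le\eta\}$ for some $\eta>0$. Bulk observations with $W_i>\eta$ have $R_i\le-c_0\eta$. So $\Pi_n(v)=0$ for large $n$.

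Convergence thus holds on a dense set. Lemma 2 and Theorem 1(i) complete the proof. ∎

**Proof of Theorem 4.** Here $D=Q$. Define
$$S_n(v_1,w)=\ell^{-1}\Pi_n(v_1,w/\lambda_n)=\sum_iI(U_i\ge2\tau)\Big(1-\frac{u_i}q+\frac{v_1}{\sqrt k\,\ell}+\frac{X_{i,-1}'w}{b_n}\Big)_- .$$
Let $|v_1|,|w|\le M$, and let $n$ be large.

A nonzero term with $u_i>q/2$ requires $|X_{i,-1}|\ge c_0b_n/(2M\ell)$. Since $\ell=O(\ln n)$, we have $b_n/\ell\to\infty$. By Potter's bounds, the expected number of such observations is at most $C\ell^{\alpha+1}P(u>q/2)$. This tends to zero by Lemma 3.

A nonzero term with $u_i\le q/2$ requires $|X_{i,-1}|\ge b_n/(3M)$. There are $O_p(1)$ such observations, and their errors are independent of their covariates. So they are all bulk with probability tending to one, and $u_i/q=o_p(1)$ for each of them. Their points $X_{i,-1}/b_n$ converge to the corresponding points $\zeta_j$ (Resnick, 1987, Proposition 3.21). The Poisson approximation in the proof of Theorem 1(ii) shows that they are asymptotically independent of $Z_n$.

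For fixed $w$, homogeneity of $m$ implies that almost surely no $\zeta_j$ satisfies $1+\zeta_j'w=0$. Hence terms that vanish in the limit vanish exactly, with probability tending to one. Consequently, for $r_n\to r\in(0,\infty]$, $w_n\to w$ and any $v_{1n}=O_p(1)$,
$$r_nS_n(v_{1n},w_n)\xrightarrow{d}rS(w). \tag{S.2}$$
This holds jointly over finitely many $w$, and jointly with $Z_n\xrightarrow{d}Z$.

(i) Apply (S.2) with $r_n=\ell$ and $w_n=\lambda_nv_{-1}$. The limiting penalty vanishes near the origin, because $\sup_j|\zeta_j|<\infty$. Now apply Lemma 2 to $L_n$.

(ii) For each unit vector $w$, some cone $\{z:z'w<-2\epsilon|z|\}$ has positive, and hence infinite, $m$-measure. It therefore contains a point $\zeta_j$ almost surely, and this point bounds $\mathcal K$ in all directions within $\epsilon$ of $w$. A finite cover of the sphere shows that $\mathcal K$ is bounded. Only finitely many constraints can then be active, so $\mathcal K$ is a polytope. It contains the origin in its interior.

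The left side of the asserted limit is $\hat w=\lambda_nV_{n,-1}$. It minimizes the convex function
$$w\mapsto-Z_{n,-1}'w+\lambda_n\{\Gamma_n(V_{n,1},w/\lambda_n)-\Gamma_n(V_{n,1},0)\}+\lambda_n\ell\,S_n(V_{n,1},w).$$
The convex functions $\Gamma_n$ converge locally uniformly to $v'Qv/2$, so their subgradients converge locally uniformly to $Qv$. The middle term is therefore $V_{n,1}\mu_{-1}'w+o_p(1)$.

Since $V_{n,1}=O_p(1)$, (S.2) shows that every subsequence has a further subsequence along which this objective converges to a linear function restricted to $\mathcal K$. Lemma 2 gives $\hat w=O_p(1)$, and so $V_{n,-1}=o_p(1)$. Theorem 1(iii) then gives $V_{n,1}=Z_{n,1}+o_p(1)$.

The limiting objective is thus $-G'w$ on $\mathcal K$, with $G=Z_{-1}-\mu_{-1}Z_1\sim N(0,\operatorname{Cov}X_{-1})$. Since $G$ has a density and is independent of $\mathcal K$, the minimizer is almost surely unique. Lemma 2 finishes the proof. ∎

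**Proof of Theorem 5.** Put
$$e_i=\frac{u_i-q}{a(\tau)},\qquad \delta_i=I(e_i>0),\qquad T_i=\frac{x_i'\{\hat\beta(\tau)-\beta(\tau)\}}{a(\tau)W_i}.$$
The assumptions imply $E|u|<\infty$. Comparing the objective at $\hat\beta(\tau)$ and at $\beta(\tau)$ then shows that each $T_i$ is integrable.

*Step 1: dependence on one response.* Fix all errors except $e_i$. Suppose $e_i>T_i$, and move $e_i$ to any other value above this $T_i$. Near $\hat\beta$ the objective changes by a constant, so $\hat\beta$ remains a minimizer (compare Koenker, 2005, Section 2.3). It also remains the lexicographically smallest one. Otherwise, points near $\hat\beta$ on the segment toward a smaller minimizer would be smaller minimizers of the original objective. The same argument applies when $e_i<T_i$.

It follows that $T_i$ is the point nearest to $e_i$ in a closed interval $\mathcal J_i$ that depends only on the other errors. The $i$th residual vanishes exactly when $e_i\in\mathcal J_i$. Almost surely at most $d$ residuals vanish, because the errors have densities. Hence
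$$\sum_iP(e_i\in\mathcal J_i)\le d.$$

*Step 2: an identity.* By optimality, there are $\alpha_i\in[0,1]$ with $\sum_ix_i(\alpha_i-\tau)=0$, where $\alpha_i=1$ if $e_i>T_i$ and $\alpha_i=0$ if $e_i<T_i$. Therefore
$$\mathcal E:=\sum_iW_iT_i(\delta_i-\alpha_i)=\sum_iW_iT_i(\delta_i-\tau).$$
Every term of the first sum is nonnegative. Let $t_i^\circ$ be the point of $\mathcal J_i$ nearest to zero. When $e_i$ lies strictly between $0$ and $t_i^\circ$, we have $T_i(\delta_i-\alpha_i)=|t_i^\circ|$. Thus
$$E\mathcal E\ge\sum_iW_iE\phi(t_i^\circ).$$

For the second sum, write
$$T_i-t_i^\circ=\int_{\mathcal J_i\cap(0,\infty)}I(e_i>t)\,dt-\int_{\mathcal J_i\cap(-\infty,0)}I(e_i\le t)\,dt.$$
Conditionally on the other errors, both $T_i(\delta_i-\tau)$ and $\tau|T_i-t_i^\circ|$ therefore have mean at most $\mathcal I(\mathcal J_i)$. Lemma 4(b) and Step 1 give
$$\sum_iW_iE\phi(t_i^\circ)\le E\mathcal E\le\sum_iW_iE\mathcal I(\mathcal J_i)\le CAd+\tfrac12\sum_iW_iE\phi(t_i^\circ).$$
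Since $E\mathcal E<\infty$, each of the first three quantities is at most $2CAd$.

*Step 3: the risk bound.* We have $h(T_i)\le h(t_i^\circ)+2|T_i-t_i^\circ|$. By Lemma 4(a) and Step 2,
$$\tau\sum_iW_iEh(T_i)\le CAd.$$
Since $h(W_iT_i)\le AW_ih(T_i)$, part (i) follows.

*Step 4: the centroid.* We have $\bar x'V_n=k^{-1/2}\tau\sum_iW_iT_i$ and $\sum_iW_i(\alpha_i-\tau)=0$. It therefore suffices to show that
$$\sum_iW_i(\delta_i-\alpha_i-\tau T_i)=o_p(\sqrt k).$$
Let $\epsilon=k^{-1/4}$. The terms with $|T_i|>\epsilon$ contribute at most
$$\epsilon^{-1}\Big\{\mathcal E+\tau\sum_iW_ih(T_i)\Big\}=O_p(k^{1/4})$$
in absolute value. In the other terms, replace $\alpha_i$ by $I(e_i>T_i)$, at a cost of at most $Ad$. With $t_i(b)=x_i'b/W_i$, consider
$$F(b)=\sum_iW_iI\{|t_i(b)|\le\epsilon\}\,[\delta_i-I\{e_i>t_i(b)\}].$$

Only the $N$ observations with $|e_i|\le\epsilon$ contribute to $F$, and $EN=O(k^{3/4})$ by Lemma 4. The vector of summands is determined by the signs of $3N$ affine functions of $b$, so it takes at most $(6N+1)^d$ values. Symmetrization and the maximal inequality for finitely many Rademacher sums give
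$$E\sup_b|F(b)-EF(b)|\le CE\sqrt{N\ln(N+2)}\le C(EN)^{3/5}=o(\sqrt k).$$

By Lemma 4, the centering function $b\mapsto EF(b)$, evaluated at $b=\{\hat\beta(\tau)-\beta(\tau)\}/a(\tau)$, differs from $\tau\sum_iW_iT_iI(|T_i|\le\epsilon)$ by at most
$$o(1)\,\tau\sum_iW_i|T_i|I(|T_i|\le1)\le o(1)\Big\{k\tau\sum_iW_ih(T_i)\Big\}^{1/2}=o_p(\sqrt k).$$
This proves the expansion in (ii). Normality follows from Lindeberg's theorem, since $W_i\le A$ and $n^{-1}\sum_iW_i^2\ge1$. ∎

**Proof of Theorem 6.** Let $y$ denote either $\bar X$ or $x$. Under (a), Karamata's theorem gives $\beta(\tau)/\{a(\tau)\ln(1/\tau)\}\to\xi/\theta$. Under (b), $y'\beta(\tau)=y'\xi\,q_u(\tau)+O(1)$. In both cases,
$$y'\beta(s_j\tau)=\theta^{-1}y'\xi\,a(s_j\tau)\ln(1/\tau)\{1+o_p(1)\}.$$

Next, $y'V_n(s_j\tau)=O_p(1)$. Under (a) this is Theorem 1(i). Under (b) with $y=\bar x$, it is Theorem 5(ii). Under (b) with $y=x$, at least $\delta n$ design points satisfy $|x_i'b|\ge|x'b|$ for each $b$, so it follows from Theorem 5(i).

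Expanding the logarithms now gives
$$\sqrt k\{\hat\theta(y)-\theta_n(y)\}=\frac\theta{y'\xi}\sum_jc_js_j^{-1/2}\,y'V_n(s_j\tau)+o_p(1). \tag{S.3}$$
At $y=\bar X$, Theorem 1(iii) or 5(ii) replaces $y'V_n(s_j\tau)$ by $\xi'Z_n(s_j\tau)$. After division by $(n^{-1}\sum_iW_i^2)^{1/2}$, the variables $s_j^{-1/2}\xi'Z_n(s_j\tau)$ are jointly asymptotically normal with covariances $1/\max(s_j,s_l)$, by Lindeberg's theorem. This proves the first limit.

Finally,
$$\ln\frac{\hat q(\psi_n|x)}{x'\beta(\psi_n)}-B_n=\{\hat\theta(\bar X)-\theta_n(\bar X)\}\ln\kappa_n+\ln\frac{x'\hat\beta(\tau)}{x'\beta(\tau)}.$$
The last term is $O_p[\{\sqrt k\ln(1/\tau)\}^{-1}]$, which proves the second limit. ∎
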